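\documentclass[a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{A Short Proof for the Causal Ideal Internal Dynamics
Generator of Quan and Cai}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output tracking for nonminimum-phase systems calls for a bounded solution of
an unstable differential equation. For bounded forcing produced by a known
linear exosystem, Quan and Cai gave a causal generator and proved that, under
a rank condition, suitable gains keep its state bounded and drive its residual
to zero. This note gives a short, self-contained proof of their theorem.
Convergence follows by eliminating all variables but one. The gains exist
because a certain space of polynomials is an ideal. No canonical form,
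controllability test or pole placement theorem is used. The same argument
shows that stabilizing gains exist exactly when the rank condition holds at
the eigenvalues in the closed right half-plane.
\end{abstract}

\begin{IEEEkeywords}
Nonminimum-phase systems, ideal internal dynamics, internal model, bordered
matrices.
\end{IEEEkeywords}

\section{Introduction}

The internal dynamics of a nonminimum-phase system are unstable, so a usable
reference for the internal state cannot in general be obtained by integrating
them forward. A bounded solution of these dynamics is known as the ideal
internal dynamics (IID) \cite{GH}. In the linear case, computing it online
leads to the following task.

\emph{Causal IID Problem: Given matrices $A,N$ and a bounded signal $\xi$,
produce a bounded signal $\hat\eta$, whose value at time $t$ depends only on
$\xi$ over $[0,t]$, such that}
\begin{equation}
y=\dot{\hat\eta}-A\hat\eta-N\xi\rightarrow0
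\quad\text{as }t\rightarrow\infty. \label{residual}
\end{equation}

Stable inversion \cite{DCP} uses future values of $\xi$. When $\xi$ comes from
a linear exosystem, a Sylvester equation, if solvable, gives the IID
\cite{Francis}, but in terms of the state of the exosystem. The dynamic
generator of \cite{SS} avoids that state and requires $A^{-1}$. Quan and Cai
\cite{QC} introduced a generator that also admits singular $A$. Their main
result \cite[Theorems 3 and 4]{QC} says that it solves the problem for bounded
forcing from a linear exosystem, under the rank condition (\ref{rank}) below.

Their proof has three stages. First, a controllable pair is built from the
real Jordan form and the Popov--Belevitch--Hautus (PBH) test. Second, the pair
is augmented and the pole placement theorem \cite{Wonham} is invoked. Third,
convergence is derived from a further lemma on controllable pairs. Classical
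results shorten this route. The first two stages amount to a theorem of Farahat
and Ledermann \cite{FL}: a nonderogatory matrix can be bordered by a row and a
column so as to have any prescribed characteristic polynomial. De Oliveira
\cite{Oliveira} solved the bordering problem for arbitrary complex matrices.
The third stage is the cancellation behind the internal model principle
\cite{FW}; see \cite{Zak} for its elementary transfer function form. However,
quoting the bordering theorem only moves the work elsewhere. The proofs we know
first obtain a cyclic vector or a canonical form from the rank condition. They
then assign the polynomial in the new coordinates or by inverting the
controllability matrix; see \cite{Kailath},\cite{Bajcinca},\cite{Trelat} for
this second step.

In this note, both of those steps are replaced by one observation: the
polynomials that occur when the bordered determinant is expanded lie in a space
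closed under multiplication by the variable. This space is therefore an ideal,
and the rank condition leaves its generator without a root. Besides this, the
proof needs only elementary determinant identities, the Cayley--Hamilton theorem
and the decay of solutions of stable linear equations.

The contribution is this proof. The bordering statement belongs to
\cite{FL},\cite{Oliveira}, and the convergence step is the classical
cancellation written in the time domain. Expanding a closed-loop determinant
with the adjugate is familiar from the Bass--Gura formula \cite{Kailath}. The
use of an ideal is in the spirit of the module and polynomial equation
approaches to linear systems \cite{KFA},\cite{Kucera}, although we have not
seen it applied to this problem in the form given here.

\section{Problem Formulation and Preliminary Results}

\subsection{Problem Formulation}

Let $A\in\R^{n\times n}$, $N\in\R^{n\times l}$, $S\in\R^{m\times m}$ and
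$E\in\R^{m}$ be constant. The components of $\xi(t)\in\R^{l}$ are generated by
\begin{equation}
\dot w_k=Sw_k,\quad \xi_k=E^{T}w_k,\quad k=1,\dots,l. \label{exo}
\end{equation}
Thus scalar and vector forcing are treated together. The generator of
\cite{QC} is
\begin{subequations}\label{gen}
\begin{align}
\dot v&=Sv+L_{11}e, \label{gen1}\\
\dot{\hat\eta}&=A\hat\eta+L_{12}e+N\xi, \label{gen2}\\
\dot e&=L_{21}v+L_{22}\hat\eta+L_3e, \label{gen3}
\end{align}
\end{subequations}
with $v\in\R^m$, $\hat\eta\in\R^n$, $e\in\R$ and real gains. Put $r=m+n$ and
\[
A_S=\begin{bmatrix}S&0\\0&A\end{bmatrix},\quad
L_1=\begin{bmatrix}L_{11}\\L_{12}\end{bmatrix},\quad
L_2=\begin{bmatrix}L_{21}&L_{22}\end{bmatrix},\quad
A_{cl}=\begin{bmatrix}A_S&L_1\\L_2&L_3\end{bmatrix}.
\]
For $x=[v^T\ \hat\eta^T\ e]^T$, the generator reads
$\dot x=A_{cl}x+N_{cl}\xi$, where $N_{cl}=[0\ N^T\ 0]^T$. A matrix is
\emph{Hurwitz} if all its eigenvalues have negative real part. The rank
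condition at an eigenvalue $\lambda\in\mathbb{C}$ of $A_S$ is
\begin{equation}
\rank(\lambda I-A_S)=r-1. \label{rank}
\end{equation}
We seek gains for which $A_{cl}$ is Hurwitz, $x$ is bounded whenever $\xi$ is,
and (\ref{residual}) holds.

\subsection{Preliminary Results}

Write $D=d/dt$ and
\[
p(s)=\det(sI-S),\quad a(s)=\det(sI-A_S),\quad R(s)=\adj(sI-A_S).
\]
Up to sign, the entries of $R$ are the minors of order $r-1$ of $sI-A_S$. So
they have degree less than $r$, and an eigenvalue $\lambda$ of $A_S$ satisfies
(\ref{rank}) exactly when $R(\lambda)\neq0$. Since $R(s)=a(s)(sI-A_S)^{-1}$,
the matrix $R$ is block diagonal with lower block $p(s)R_A(s)$, where
$R_A(s)=\adj(sI-A)$.

\textit{Lemma 1}. For any gains, the characteristic polynomial of $A_{cl}$ is
\begin{equation}
\chi(s)=(s-L_3)a(s)-L_2R(s)L_1, \label{chi}
\end{equation}
and every solution of (\ref{exo})--(\ref{gen}) satisfies $\chi(D)e=0$.

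\textit{Proof}. See Appendix A.

\section{Convergence of the Generator and Existence of Its Gains}

We first show that any stabilizing gains give convergence, and then decide when
such gains exist. The first statement contains \cite[Theorem 1]{QC}.

\textit{Theorem 1}. Let $\xi$ be generated by (\ref{exo}) and let $A_{cl}$ be
Hurwitz. Then, for every initial state of (\ref{gen}), $e$ and $y$ tend to zero
exponentially. If $\xi$ is bounded on $[0,\infty)$, then so is $x$.

\textit{Proof}. By Lemma 1, $\chi(D)e=0$. All roots of $\chi$ have negative
real part, so $e$ decays exponentially. By (\ref{gen2}), $y=L_{12}e$. Finally,
$\|\exp(tA_{cl})\|$ decays exponentially, so variation of constants bounds $x$
when $\xi$ is bounded. $\square$

\textit{Theorem 2}. i) If (\ref{rank}) holds at every eigenvalue of $A_S$, then
every monic real polynomial of degree $r+1$ is the characteristic polynomial of
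$A_{cl}$ for some real gains. ii) Real gains making $A_{cl}$ Hurwitz exist if
and only if (\ref{rank}) holds at every eigenvalue $\lambda$ of $A_S$ with
$\operatorname{Re}\lambda\geq0$.

\textit{Proof}. See Appendix B.

Together these give the main result.

\textit{Theorem 3}. Suppose that i) $\xi$ is bounded on $[0,\infty)$ and
generated by (\ref{exo}); ii) (\ref{rank}) holds at every eigenvalue $\lambda$
of $A_S$ with $\operatorname{Re}\lambda\geq0$. Then there are real gains
$L_{11},L_{12},L_{21},L_{22},L_3$, depending only on $S$ and $A$, that make
$A_{cl}$ Hurwitz. For any such gains and any initial state, $x$ is bounded,
while $e$ and $y=\dot{\hat\eta}-A\hat\eta-N\xi$ tend to zero exponentially.

\textit{Proof}. Theorem 2 ii) supplies the gains, and Theorem 1 gives the rest.
$\square$

\textit{Remark 1}. Theorems 3 and 4 of \cite{QC} are the cases $l=1$ and
$l\geq1$, with $x(0)=0$ and with (\ref{rank}) assumed at all eigenvalues of
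$A_S$.

\textit{Remark 2}. The convergence proof in \cite{QC} infers that $(S,L_{11})$
is controllable from the stability of $A_{cl}$. This can fail if $S$ has a
stable eigenvalue. For $S=-1$, $A=0$, $L_1=[0\ \ 1]^T$, $L_2=[0\ \ {-1}]$ and
$L_3=-2$, we have $\chi=(s+1)^3$ although $L_{11}=0$. The proof given here
covers such cases too.

\section{Examples}

Throughout this section,
$S=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\textit{Example 1}. Take $A=0$ and $L_1=[1\ \ 0\ \ 1]^T$, as in
\cite[Example 1]{QC}. Then $a=s^3+s$ and $RL_1=[s^2\ \ {-s}\ \ s^2+1]^T$. By
(\ref{chi}), the gains $L_2=[-4\ \ 0\ \ {-1}]$ and $L_3=-4$ give
\[
\chi=(s+4)(s^3+s)+4s^2+(s^2+1)=(s+1)^4.
\]
By Lemma 1, the residual is $\exp(-t)$ times a polynomial of degree at most
three.

\textit{Example 2}. For $A=\diag(0,-1,-1)$, condition (\ref{rank}) fails at
$\lambda=-1$ only, so Theorem 3 still applies. Appending two zeros to $L_1$ and
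to $L_2$ in Example 1 gives $\chi=(s+1)^6$. For $A=I_2$, condition (\ref{rank})
fails at $\lambda=1$, so no stabilizing gains exist, although $S$ and $A$ have
disjoint spectra. Disjointness is therefore not equivalent to the rank
condition, contrary to \cite[Remark 1]{QC}.

\section{Conclusions}

For constant matrices and forcing from a linear exosystem, the analysis of the
generator of Quan and Cai reduces to the polynomial (\ref{chi}). This
polynomial annihilates the error signal for every choice of gains, and an ideal
of $\R[s]$ shows when it can be made stable. Their theorem follows, with the
rank condition needed only in the closed right half-plane.

\section{Appendix}

\subsection{Proof of Lemma 1}

Taking the Schur complement of the block $sI-A_S$ gives
\[
\det(sI-A_{cl})=a(s)\left(s-L_3-L_2(sI-A_S)^{-1}L_1\right),
\]
which is (\ref{chi}). All signals are smooth, and
$p(D)\xi_k=E^Tp(S)w_k=0$ by the Cayley--Hamilton theorem. With
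$z=[v^T\ \hat\eta^T]^T$, the generator is
\[
(DI-A_S)z=L_1e+\begin{bmatrix}0\\N\xi\end{bmatrix},\qquad (D-L_3)e=L_2z.
\]
Applying $R(D)$ to the first equation yields
\[
a(D)z=R(D)L_1e+\begin{bmatrix}0\\R_A(D)N\,p(D)\xi\end{bmatrix}=R(D)L_1e.
\]
Applying $a(D)$ to the second now yields $(D-L_3)a(D)e=L_2R(D)L_1e$, that is,
$\chi(D)e=0$. $\square$

\subsection{Proof of Theorem 2}

Take $L_1=[1\ \ \tau\ \cdots\ \tau^{r-1}]^T$ and put $g(s)=R(s)L_1$. If an
eigenvalue $\lambda$ satisfies (\ref{rank}), then $R(\lambda)\neq0$, so some
entry of $g(\lambda)$ is a nonzero polynomial in $\tau$. By avoiding finitely
many values, fix $\tau\in\R$ so that $g(\lambda)\neq0$ at all such eigenvalues.

Consider the real vector space
\[
J=\left\{qa-Kg:\ q\in\R[s],\ K\in\R^{1\times r}\right\},
\]
in which the row $K$ is constant. From $(sI-A_S)g=aL_1$ we obtain
\[
s\,(qa-Kg)=(sq-KL_1)\,a-(KA_S)\,g\in J.
\]
Hence $J$ is an ideal of $\R[s]$. It contains $a$ and the entries of $g$, so it
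consists of all multiples of a monic polynomial $d$ dividing each of them. By
the choice of $\tau$, every root of $d$ is an eigenvalue of $A_S$ at which
(\ref{rank}) fails.

Let $h\in\R[s]$ be any monic multiple of $d$ of degree $r+1$. Then $h=qa-L_2g$
for some $q\in\R[s]$ and $L_2\in\R^{1\times r}$. Since $a$ is monic of degree
$r$ and $\deg(L_2g)<r$, we must have $q=s-L_3$ with $L_3\in\R$. By (\ref{chi}),
these gains give $\chi=h$.

\textit{Part i)}. Here $d$ has no root, so $d=1$ and $h$ is arbitrary.

\textit{Part ii)}. Under the stated condition, all roots of $d$ have negative
real part. Since $\deg d\leq r$, we may take $h=(s+1)^{r+1-\deg d}\,d$, and
$A_{cl}$ is then Hurwitz. Conversely, if (\ref{rank}) fails at an eigenvalue
$\lambda$, then $a(\lambda)=0$ and $R(\lambda)=0$. By (\ref{chi}),
$\chi(\lambda)=0$ for all gains, so $A_{cl}$ can be Hurwitz only if
$\operatorname{Re}\lambda<0$. $\square$

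\end{document}
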